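# SUBQUADRATIC GENERATION OF RANDOM LINEAR EXTENSIONS FOR PARTIAL ORDERS THAT ARE NEITHER TALL NOR DENSE

Claude

*Autonomous unpublished manuscript*

A partial order of $N$ items, with height $h$, is given by its cover graph, of size $M$. We generate a linear extension within variation distance $\delta$ of uniform in expected time $N^{o(1)}(N^{24/13}M^{1/13}+N^{9/5}h^{1/5})\log(1/\delta)$. This improves the best previous bound, $O(N^2\log(N/\delta))$, by a power of $N$ whenever $M\le N^{2-a}$ and $h\le N^{1-a}$ for a fixed $a>0$. Minimum cost flows are used to find a starting distribution of nearly maximal entropy. From such a start, under the same conditions, the random-to-random shuffle can be simulated in sublinear time per step.

*Key words and phrases.* Linear extension, uniform generation, random-to-random shuffle, chain polytope, relative entropy.

## 1. Introduction.

A workshop has $N$ jobs to do, one at a time, and each job comes with a list of its immediate prerequisites. Suppose all admissible schedules are equally likely. How late will a given job typically be done, and how often will it come before another? Exact answers are usually out of reach, so one draws schedules at random and averages. The fastest known general method takes about $N^2$ operations for each schedule, even when the lists have far fewer than $N^2$ entries in all. We show that fewer operations suffice, provided that no chain of prerequisites is very long.

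Formally, let $\prec$ be a partial order on a set $V$ of $N\ge6$ items. If $u\prec v$ and nothing lies strictly between them, then $v$ is an *upper cover* of $u$, and $u$ is a *lower cover* of $v$. The input is the list of cover pairs, and $M$ denotes $N$ plus their number. The *height* $h$ is the largest size of a chain. Let $\mathscr H$ be the set of linear extensions, written as words, and let $\mathscr U$ be uniform on $\mathscr H$. We want a random $L\in\mathscr H$ whose law satisfies $\|\mathscr L(L)-\mathscr U\|\le\delta$ in variation distance. Time is counted on a random access machine with logarithmic word length and a source of uniform random indices. The notation $\tilde O$ hides powers of $\log N$.

Polynomial time generation follows from the volume algorithm of Dyer, Frieze and Kannan (1991). Matthews (1991) gave a reflecting walk on the sphere that needs $O(N^8\log^3N\log(1/\delta))$ steps. Karzanov and Khachiyan (1991) used adjacent transpositions. Bubley and Dyer (1999) and Wilson (2004) brought chains of that kind down to $O(N^3\log N)$ steps for fixed $\delta$, and Huber (2006) obtained exact samples in the same expected time. Most recently, Wang (2026) proved that the random-to-random shuffle of Ayyer, Schilling and Thiéry (2017) mixes in $O(N\log(N/\delta))$ steps. A step costs $O(N)$ operations, so the total is $O(N^2\log(N/\delta))$. This is the best general bound we know of in the literature. Our main result, proved in Section 6, is the following.

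**THEOREM 2.** *Given the cover pairs of a partial order and $0<\delta\le1/2$, a linear extension $L$ with $\|\mathscr L(L)-\mathscr U\|\le\delta$ can be generated in expected time*

$$N^{2+o(1)}\left[\Big(\frac{M}{N^2}\Big)^{1/13}+\Big(\frac hN\Big)^{1/5}\right]\log\frac1\delta .$$

If $M\le N^{2-a}$ and $h\le N^{1-a}$, the time is at most $N^{2-a/13+o(1)}\log(1/\delta)$. The upper covers of an item form an antichain, so the same bound holds whenever no chain and no antichain has more than $N^{1-a}$ items. Each further sample costs only $N^{9/5}h^{1/5}$ up to logarithmic factors, whatever the value of $M$ (Corollary 1).

We keep the shuffle, and Wang's bound on its mixing time, but make its steps cheaper. A step repeatedly asks for the nearest upper or lower cover of some item in the current word. One can answer by reading along the word or by reading the item's list of covers. Both methods can cost order $N$ per step, for instance when the order has $\sqrt N$ densely joined layers of size $\sqrt N$.

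Instead, we give each item a position by which its first few covers have appeared, and watch only those covers. The position remains useful as long as the number of covers before it changes little. From an arbitrary start that number may change by $t$ in $t$ steps. In equilibrium, reversibility limits the change to about $\sqrt t$. Enough of this advantage survives when the starting distribution has relative entropy $\varepsilon N$, with $\varepsilon$ a small negative power of $N$. Such a start can be very far from uniform in variation distance, and we produce one with $\tilde O(\varepsilon^{-2})$ minimum cost flow computations.

The theorem gives no gain when $M=N^{2-o(1)}$, where the input itself has nearly quadratic size. It also gives none when $h=N^{1-o(1)}$, which is a limitation of our method. The exponents are small and the flow algorithm is elaborate, so we make no claim of practicality.

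Section 2 describes the shuffle and bounds the oscillations of slowly changing statistics. Section 3 gives the fast simulation, and Section 4 constructs the starting distribution. These are combined in Section 5. Section 6 treats the flow computations and rounding.

## 2. Preliminary results on the shuffle.

Let $\tau_k$ exchange the items in positions $k$ and $k+1$ if they are incomparable, and do nothing otherwise. Adjacent items are comparable only if they form a cover pair. A step of the shuffle chooses $i,j\in\{1,\dots,N\}$ independently and uniformly. It applies $\tau_i,\dots,\tau_{j-1}$ in turn if $i<j$, applies $\tau_{i-1},\dots,\tau_j$ in turn if $i>j$, and does nothing if $i=j$. The step $(j,i)$ undoes the step $(i,j)$, so the transition matrix $Q$ is symmetric.

Write $D(\mu)$ for the relative entropy of $\mu$ with respect to $\mathscr U$. Logarithms are natural.

**PROPOSITION 2.1** [Wang (2026), Theorem 1.1]. *For every distribution $\mu$ on $\mathscr H$ and every integer $t\ge0$, $D(\mu Q^t)\le(1-1/N)^tD(\mu)$.*

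Consider a step with $i<j$ from a word $\sigma$. Let $v_0$ be the item in position $p_0=i$. Let $v_{r+1}$ be the earliest upper cover of $v_r$ in $\sigma$, and $p_{r+1}$ its position, for as long as this cover exists and $p_{r+1}\le j$. Call these items the *carriers*. The step moves each $v_r$ in turn to position $p_{r+1}-1$, except that the last carrier moves to position $j$.

The carriers form a chain, so there are at most $h$ of them. We store the word in a balanced tree, in which finding a position, reading a position and moving an item each take $O(\log N)$ time. Once the carriers are known, the step takes time $\tilde O(h)$. Steps with $i>j$ are the same, with the word and the partial order reversed.

Let $I_\theta(\sigma)$ be the set of items in positions at most $\theta$. Let $g_{u,\theta}(\sigma)$ be the number of upper covers of $u$ in $I_\theta(\sigma)$.

**PROPOSITION 2.2.** (a) *Distinct items of a chain have disjoint sets of upper covers.*

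(b) *In one step, $I_\theta$ either is unchanged or exchanges one item for another. Hence $g_{u,\theta}$ changes by at most* 1.

**PROOF.** If $u\prec u'\prec v$, then $v$ does not cover $u$. This proves (a). For (b), only $\tau_\theta$ can change $I_\theta$, and a step uses it at most once. □

Let $\mathscr G$ be a family of at most $N^2$ functions on $\mathscr H$, each of which changes by at most 1 in any step. For a path $\sigma_0,\dots,\sigma_T$ of the shuffle, let $B(R)$ be the largest number of time intervals $[s,t]$, with disjoint interiors, on each of which $|g(\sigma_t)-g(\sigma_s)|\ge R$ for some $g\in\mathscr G$. The function may vary from interval to interval.

The next proof uses the forward and backward martingales of Lyons and Zheng (1988), in the discrete form of Naor, Peres, Schramm and Sheffield (2006).

**PROPOSITION 2.3.** *Let $\sigma_0$ have law $\mu$, let $T\ge1$ and $R\ge2$, and put $\ell=\log(2N^2(T+1)^2)$. Then*

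$$EB(R)\le\frac{16T\ell}{R^2}+\frac{\sqrt{32T(D(\mu)+2)}}{R}.$$

**PROOF.** First let $\mu=\mathscr U$. Fix $b$ intervals with disjoint interiors. For each, fix a function $g$ such that $g$ or $-g$ belongs to $\mathscr G$. For a step $r\to r+1$ in that interval, put

$$\xi_r=g(\sigma_{r+1})-Qg(\sigma_r),\qquad \xi'_r=g(\sigma_r)-Qg(\sigma_{r+1}).$$

Set both to zero for steps outside the intervals. The $\xi_r$ are martingale differences. By reversibility, the $\xi'_r$ are martingale differences in reversed time. Each lies conditionally in an interval of length 2.

Since $|Qg-g|\le1$, an interval with $g(\sigma_t)-g(\sigma_s)\ge R$ has

$$\sum_{r=s}^{t-1}(\xi_r-\xi'_r)=(g+Qg)(\sigma_t)-(g+Qg)(\sigma_s)\ge2R-2\ge R.$$

If this happens on all $b$ intervals, then $\sum\xi_r$ or $-\sum\xi'_r$ is at least $bR/2$. By the Azuma–Hoeffding inequality, the probability is at most $2\exp(-b^2R^2/(8T))$. There are at most $e^{b\ell}$ choices of intervals and functions. Thus

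$$P_{\mathscr U}(B(R)\ge b)\le2\exp\Big(-\frac{b^2R^2}{16T}\Big)\qquad\text{for } b\ge b_0=\frac{16T\ell}{R^2}.$$

Put $\lambda=R^2/(32T)$. Integrating this tail gives $E_{\mathscr U}e^{\lambda B(R)^2}\le e^{\lambda b_0^2}+2\le3e^{\lambda b_0^2}$.

For general $\mu$, the law of the whole path has relative entropy $D(\mu)$ with respect to the stationary path. The variational inequality for relative entropy gives

$$\lambda EB(R)^2\le D(\mu)+\lambda b_0^2+\log3,$$

and the result follows on taking square roots. □

## 3. Simulating the shuffle.

The simulation in this section is exact. The starting distribution affects only its cost.

**PROPOSITION 3.1.** *Let $K\ge1$ be a power of* 2 *with $K^5\le N/h$. From a word with law $\mu$, $T$ steps of the shuffle can be carried out in expected time*

$$\Big(M+\frac{TN}{K}+NK^2\sqrt{TD(\mu)}\Big)\log^{O(1)}(NT).$$

**PROOF.** For $K=1$, apply the transpositions one at a time. Now let $K\ge2$. It suffices to find the carriers. We describe a structure that finds earliest upper covers and is maintained under steps of both directions. A second copy, for the reversed word and order, finds latest lower covers. Logarithmic factors are suppressed throughout the proof.

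*Classes.* Let $d_0$ be the largest power of 2 not exceeding $N/h$, so that $d_0\ge K^5$. Items with fewer than $2d_0$ upper covers form class $d_0$. For $d=2d_0,4d_0,\dots$, class $d$ consists of the items with at least $d$ and fewer than $2d$ upper covers.

A step has at most $N/d$ carriers of class $d$. For $d=d_0$ this holds because $h\le N/d_0$, and for larger $d$ it follows from Proposition 2.2(a).

There are $O(\log N)$ classes, and we treat each separately. Fix one, and put

$$G=d/K,\qquad R=d/K^2.$$

Both are integers, and $R\ge2$. Call the multiples of $G$ in $[0,N]$ *cuts*. For an item with at most $R$ upper covers, we simply examine all of them. The other items of the class are *watched*. There are four operations.

1. *Rebuild.* For each watched $u$, let $\theta_u$ be the largest cut with $g_{u,\theta_u}\le R$ in the current word. Thus
$$g_{u,\theta_u}\le R<g_{u,\theta_u+G}.\tag{3.1}$$
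Store the set $A_u$ of upper covers of $u$ in $I_{\theta_u}$. For every upper cover $v$ of $u$, enter $u$ in a list $F(v,\theta_u)$. Only nonempty lists are stored, in a search tree. Give each cut an empty log. We rebuild at time 0, and afterward only when instructed below.

2. *Record.* After each step, append to the log of each cut $\theta$ the items that entered or left $I_\theta$. There are at most two. They are the carrier that crossed $\theta$ and the item with which it was exchanged there, so they can be read from the list of carriers and the old word.

3. *Refresh.* This is done when $G$ steps have passed since the last rebuild or refresh. For each cut $\theta$, find the items $v$ that occur an odd number of times in its log. For each such $v$ and each $u\in F(v,\theta)$, change the membership of $v$ in $A_u$. Then empty the logs. Each $A_u$ is now again the set of upper covers of $u$ in $I_{\theta_u}$. If some $|A_u|$ exceeds $2R$, rebuild.

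4. *Query.* To find the earliest upper cover of a watched $u$, examine $A_u$, the log of $\theta_u$, and the items in positions $\theta_u+1,\dots,\min(\theta_u+G,N)$. These include every upper cover of $u$ now in $I_{\theta_u+G}$. If there is such a cover, return the earliest. Otherwise rebuild and repeat the query, which then succeeds by (3.1).

All queries for a step are made before the word is changed. The answers are always correct.

*Cost apart from rebuilds.* At a query, $|A_u|\le2R$ and the log has at most $2G$ entries. Hence the queries of one step, including those for unwatched items, cost $O((N/d)G)=O(N/K)$. Recording and moving the carriers cost $O(N/G+h)=O(N/K)$ per step.

A refresh reads $O(N)$ log entries. If it causes no rebuild, both the old and the new $A_u$ have at most $2R$ members, so it makes at most $4RN$ changes of membership. This is $O(NR/G)=O(N/K)$ per step. Any refresh makes at most one change for each cover pair whose lower item is in the class. So a refresh that causes a rebuild can be charged to that rebuild.

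*Cost of rebuilds.* A rebuild costs $O(\min(M,Nd))$. Consider any rebuild after the first. By (3.1), one of two things has happened since the preceding one. Either some $g_{u,\theta_u}$ has risen from at most $R$ to more than $2R$, or some $g_{u,\theta_u+G}$ has fallen from more than $R$ to 0. Therefore there are at most $1+B(R)$ rebuilds, where

$$\mathscr G=\{g_{u,\theta}:u\in V,\ 1\le\theta\le N\}.$$

Propositions 2.2(b) and 2.3 apply. Using $\sqrt T/R\le1+T/R^2$, the expected cost of all rebuilds is at most a constant times

$$M+Nd\,\frac{T\ell}{R^2}+Nd\,\frac{\sqrt{TD(\mu)}}R=M+\frac{TNK^4\ell}{d}+NK^2\sqrt{TD(\mu)}.$$

Since $d\ge K^5$, this has the stated form. □

For $T=N$, the bound is $\tilde O(M+N^2/K)$ as soon as $D(\mu)=O(N/K^6)$. We now construct such a $\mu$.

## 4. A random walk in the chain polytope.

For $y\in[0,\infty)^V$, let $\|y\|$ be the largest sum of coordinates along a chain. The *chain polytope* is $C=\{y\ge0:\|y\|\le1\}$. Define $x(y)$ recursively by

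$$x_v=y_v+\max\{x_u: u\text{ is a lower cover of }v\},$$

where an empty maximum is 0. Stanley (1986) showed that $y\mapsto x(y)$ is a volume preserving bijection from $C$ onto the order preserving points of $[0,1]^V$.

For positive $y$, let $\sigma(y)\in\mathscr H$ list the items in increasing order of $x_v$, breaking ties by a fixed rule. Then $\sigma(y)$ is uniform when $y$ is uniform on $C$. It is also unchanged when $y$ is multiplied by a positive constant.

Write $H$ for differential entropy and $|\cdot|$ for Euclidean length. Logarithms, exponentials and powers of vectors are taken by coordinates. If $Y=e^U$, then

$$H(Y)=H(U)+E\sum_vU_v.\tag{4.1}$$

**PROPOSITION 4.1.** *If $Y$ is a positive random vector with finite entropy and finite mean, then*

$$0\le D(\mathscr L(\sigma(Y)))\le\log(2\operatorname{vol}C)+2N\,E\log^+\|Y\|-H(Y).$$

**PROOF.** Let $q(y)=\min(1,\|y\|^{-2N})/(2\operatorname{vol}C)$. The set $\{y\ge0:\|y\|\le r\}$ has volume $r^N\operatorname{vol}C$, so $q$ is a probability density. It depends only on $\|y\|$, so $\sigma(y)$ is uniform under $q$. The right side is the relative entropy of $Y$ with respect to $q$, and applying $\sigma$ cannot increase relative entropy. □

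Put $\Lambda=3\log N$, and let

$$C'=\{y\in C:y_v\ge N^{-3}\text{ for all }v\},\qquad\Omega=\{u:e^u\in C'\}.$$

Sums of exponentials are convex, so $\Omega$ is a closed convex subset of $[-\Lambda,0]^V$. This use of logarithmic coordinates is familiar for unconditional bodies; see Bollobás and Leader (1995).

Let $Y'$ be uniform on $C'$, and let $U'=\log Y'$. Since $C'$ contains $N^{-3}\mathbf 1+(1-N^{-2})C$,

$$H(Y')\ge\log\big(\tfrac12\operatorname{vol}C\big).\tag{4.2}$$

The next proposition says that high entropy forces closeness to $U'$. The passage to square roots in its proof follows an idea of Klartag (2013).

**PROPOSITION 4.2.** *Let $Y=e^U$, where $U$ is a bounded random vector plus an independent nondegenerate Gaussian vector. There is a coupling of $U$ and $U'$ with*

$$E\sum_v\min(|U_v-U'_v|,\Lambda)^2\le12\Lambda\Big(\frac{H(Y')-H(Y)}2+\log4+2N\,E\log^+\|Y\|\Big).$$

**PROOF.** Let $Z=\sqrt Y$ and $Z'=\sqrt{Y'}$, coupled optimally for quadratic cost. By the displacement concavity of entropy [McCann (1997)],

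$$H\big(\tfrac12(Z+Z')\big)\ge\tfrac12H(Z)+\tfrac12H(Z').$$

Put $Y''=((Z+Z')/2)^2$. Squaring a positive random vector $Z$ adds $E\sum_v\log(2Z_v)$ to its entropy. Also

$$\frac{Z_v+Z'_v}{2\sqrt{Z_vZ'_v}}=\cosh\frac{U_v-U'_v}4.$$

Hence

$$H(Y'')\ge\tfrac12H(Y)+\tfrac12H(Y')+E\sum_v\log\cosh\frac{U_v-U'_v}4.$$

On the other hand $Y''\le(Y+Y')/2$, so $\log^+\|Y''\|\le\log^+\|Y\|$. Proposition 4.1 and (4.2) give

$$H(Y'')\le H(Y')+\log4+2N\,E\log^+\|Y\|.$$

Finally, $\log\cosh s\ge\min(s^2,|s|)/3$. Since $\Lambda\ge4$, this implies $\min(|t|,\Lambda)^2\le12\Lambda\log\cosh(t/4)$ for all $t$. Combining this with the two bounds on $H(Y'')$ gives the result. □

Let $\Pi$ be the map that first clips each coordinate to $[-\Lambda,0]$ and then takes the nearest point of $\Omega$. Each of its two stages fixes $\Omega$ and does not increase distances. Given $1/N\le\varepsilon\le1$, put

$$\eta=\varepsilon^2/\Lambda,\qquad J=\lceil6\Lambda^2/\eta\rceil.$$

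Start at $U_0=-\Lambda\mathbf 1$. With independent standard Gaussian vectors $\zeta_k$, let

$$\tilde U_k=U_k+\eta\mathbf 1+\sqrt{2\eta}\,\zeta_k,\qquad Y_k=e^{\tilde U_k}.$$

Let $U_{k+1}$ be any point of $\Omega$ within distance $N^{-5}$ of $\Pi(\tilde U_k)$, chosen without reference to later Gaussian vectors. The *output* of the walk is $\sigma(Y_k)$, where $k$ is independent and uniform on $\{J,\dots,2J-1\}$.

This is a projected Langevin walk, as in Bubeck, Eldan and Lehec (2018). We analyze it by the method of Durmus, Majewski and Miasojedow (2019). Let $W$ denote the quadratic Wasserstein distance between the laws of two random vectors. Their Lemma 5 states that, if $X$ and $X'$ have finite second moments, $H(X')$ is finite, and $\tilde X=X+\sqrt{2\eta}\,\zeta$ with $\zeta$ an independent standard Gaussian vector, then

$$W^2(\tilde X,X')\le W^2(X,X')+2\eta\big(H(\tilde X)-H(X')\big).\tag{4.3}$$

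**PROPOSITION 4.3.** *The law $\mu$ of the output satisfies $D(\mu)\le16\varepsilon N$.*

**PROOF.** Put $w_k=W^2(U_k,U')$, $e_k=H(Y')-H(Y_k)$ and $\beta=8\varepsilon N\ge8$. Since $e^{U_k}\in C$, the usual bound on a Gaussian maximum gives

$$E\log^+\|Y_k\|\le\eta+2\sqrt{\eta\log(N+1)}\le3\varepsilon.$$

Thus

$$\log4+2N\,E\log^+\|Y_k\|\le\beta.\tag{4.4}$$

The diameter of $\Omega$ is at most $\Lambda\sqrt N$. Replacing $\Pi(\tilde U_k)$ by $U_{k+1}$ therefore changes its squared distance from any point of $\Omega$ by at most $2\Lambda N^{-9/2}$, which is at most $\eta$.

Translating $U_k$ by $\eta\mathbf 1$ adds $2\eta E\sum_v(U_{k,v}-U'_v)+\eta^2N$ to $w_k$. By (4.3) and (4.1),

$$W^2(\tilde U_k,U')\le w_k-2\eta e_k-\eta^2N.$$

Applying $\Pi$, we obtain

$$w_{k+1}\le w_k-2\eta e_k+\eta.\tag{4.5}$$

After clipping, coordinate $v$ of $\tilde U_k$ is within $\min(|\tilde U_{k,v}-U'_v|,\Lambda)$ of $U'_v$. So Proposition 4.2 and (4.4) give

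$$w_{k+1}\le6\Lambda e_k+12\Lambda\beta+\eta\le6\Lambda e_k+13\Lambda\beta.\tag{4.6}$$

Eliminating $e_k$ between (4.5) and (4.6) yields $(1+\eta/(3\Lambda))w_{k+1}\le w_k+5\eta\beta$. Equivalently,

$$\Big(1+\frac\eta{3\Lambda}\Big)(w_{k+1}-15\Lambda\beta)\le w_k-15\Lambda\beta.$$

We have $w_0\le N\Lambda^2$ and $(1+\eta/(3\Lambda))^{-J}\le e^{-\Lambda}=N^{-3}$. Hence $w_J\le16\Lambda\beta$. Summing (4.5) now gives

$$\frac1J\sum_{k=J}^{2J-1}e_k\le\frac{w_J}{2\eta J}+\frac12\le\beta.$$

By Proposition 4.1, (4.2) and (4.4), $D(\mathscr L(\sigma(Y_k)))\le e_k+\beta$. Convexity of relative entropy gives $D(\mu)\le2\beta$. □

## 5. The sampler.

We first state the result in terms of the number of steps of the walk. Their cost is determined in the next section.

**THEOREM 1.** *Let $K\ge1$ be a power of* 2 *with $K^5\le N/h$ and $K^6\le N$, and let $0<\delta\le1/2$. Run the walk of Section* 4 *with $\varepsilon=K^{-6}$, which takes $\tilde O(K^{12})$ steps. From its output, run the shuffle for*

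$$T=N\lceil\log(N^3/\delta^2)\rceil$$

*steps, and let $L$ be the final word. Then $\|\mathscr L(L)-\mathscr U\|\le\delta$. Given the cover pairs, the steps of the shuffle can be carried out in expected time*

$$\tilde O\big((M+N^2/K)\log(1/\delta)\big).$$

**PROOF.** Every distribution on $\mathscr H$ has relative entropy at most $\log N!\le N^2$. Whatever the starting word, Proposition 2.1 gives

$$D(\mathscr L(L))\le\delta^2/N.\tag{5.1}$$

Pinsker's inequality gives the first assertion.

Divide the steps into blocks of $N$. By Propositions 4.3 and 2.1, each block starts with relative entropy $O(N/K^6)$. By Proposition 3.1, its expected cost is

$$\tilde O\Big(M+N^2/K+NK^2\sqrt{N^2/K^6}\Big)=\tilde O(M+N^2/K).$$

There are $O(\log(N/\delta))$ blocks. □

## 6. Projections and finite precision.

It remains to carry out the walk with numbers of $O(\log N)$ bits. We use the following result of Chen, Kyng, Liu, Peng, Probst Gutenberg and Sachdeva (2022, Theorem 1.1 and Section 1.1). In a network with $m$ arcs and polynomially bounded integer data, an exact minimum cost flow can be found with high probability in time $m^{1+o(1)}$. The same holds for single source shortest paths with possibly negative lengths.

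Convex costs are reduced to this case by iterative refinement, in the spirit of Adil, Kyng, Peng and Sachdeva (2019).

**PROPOSITION 6.1.** *Given $O(\log N)$ bits of each coordinate of $a\in[-\Lambda,0]^V$, one can find a rational $y\in C'$ with $|\log y-\Pi(a)|\le N^{-5}$ in time $M^{1+o(1)}$. The probability of failure can be made smaller than any fixed power of $1/N$.*

**PROOF.** Let $S$ be a sufficiently large fixed power of $N$, and call the multiples of $1/S$ the *grid*. Approximate $e^a$ by a grid point $b\in[N^{-3},1]^V$ with $|\log b-a|\le N^{-5}/2$. Since $\Pi$ does not increase distances, it is enough to find $\Pi(\log b)$ to within $N^{-5}/2$.

Consider the convex functions $c_v(t)=(\log^+(b_v/t))^2$. If $y\in C'$, then $\min(y,b)\in C'$ and

$$|\log\min(y,b)-\log b|^2=\sum_vc_v(y_v)\le|\log y-\log b|^2.$$

Thus the minimum of $\sum c_v(y_v)$ over $C'$ is the squared distance from $\log b$ to $\Omega$. For $u\in\Omega$, convexity gives

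$$|u-\Pi(\log b)|^2\le|u-\log b|^2-|\Pi(\log b)-\log b|^2.$$

It therefore suffices to minimize $\sum c_v(y_v)$ to within $N^{-10}/4$ and return $\min(y,b)$.

A vector $y$ lies in $C'$ exactly when $y_v=f_v-s_v$ for numbers satisfying

$$s_v\ge0,\qquad f_v\le1,\qquad f_v-s_v\ge N^{-3},\qquad f_u\le s_v\ \text{ whenever $v$ covers $u$}.\tag{6.1}$$

These are $O(M)$ difference constraints. Rounding all variables down to the grid preserves them.

Replace $c_v$ by a piecewise linear function with the same value at 1. On each grid interval, its slope is a grid number within $1/S$ of $c'_v$ at the left endpoint, and is exactly 0 to the right of $b_v$. The slopes are nondecreasing, because $c''_v\ge2$ to the left of $b_v$. Any one of them can be computed on demand in polylogarithmic time. Since $|c'_v|\le2\Lambda N^3$ on $[N^{-3},1]$, the rounding and the replacement together change the objective by $O(\Lambda N^4/S)$. This is negligible for large $S$.

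After scaling, we must minimize a sum of convex piecewise linear functions of the differences $f_v-s_v$, subject to difference constraints. All breakpoints, slopes and constraint bounds are polynomially bounded integers. Extend the functions linearly beyond their ranges. An integer feasible point is obtained from $y=N^{-3}\mathbf 1$ and $f=x(y)$.

At an integer feasible point, let $r_v(t)$ be the change in the $v$th cost when its argument changes by $t$. Define a convex function $\hat r_v$ that agrees with $r_v$ on $[-1,1]$. For $j\ge1$, give it on $[2^{j-1},2^j]$ the largest slope that $r_v$ has there, and on $[-2^j,-2^{j-1}]$ the smallest. Almost everywhere,

$$r'_v(t)\le\hat r'_v(t)\le r'_v(2t)\qquad(t>0),$$

and the reverse inequalities hold for $t<0$. Integrating gives

$$r_v(t)\le\hat r_v(t),\qquad\hat r_v(t/2)\le r_v(t)/2.\tag{6.2}$$

Move to a feasible minimizer of $\sum\hat r_v$. The point halfway to a true optimum is feasible. By (6.2), the move therefore reduces the excess over the optimum by at least half.

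On the feasible range, each $\hat r_v$ is an affine function plus $O(\log N)$ terms of the form $\kappa(t-z)^+$, with integers $z$ and $\kappa\ge0$. Minimizing their sum under difference constraints is the linear programming dual of a minimum cost flow problem; see Ahuja, Hochbaum and Orlin (2003). The network has $O(M\log N)$ arcs and polynomially bounded integer data. Shortest path distances in the residual network of an optimal flow give an integer minimizer.

Each move thus takes time $M^{1+o(1)}$. The excess is a polynomially bounded integer, so $O(\log N)$ moves reach the optimum. □

**PROPOSITION 6.2.** *Given the cover pairs of any partial order and $1/N\le\varepsilon\le1$, a linear extension whose law $\mu$ satisfies $D(\mu)\le18\varepsilon N$ can be generated in time $M^{1+o(1)}\varepsilon^{-2}$.*

**PROOF.** Run the walk using Proposition 6.1 at each of its $\tilde O(\varepsilon^{-2})$ steps. Only $O(\log N)$ bits of each Gaussian variable are read. They can be generated in polylogarithmic time, with variation error smaller than any fixed power of $1/N$.

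The same order of precision determines $\sigma(Y_k)$ with high probability. Indeed, label any two distinct items $u,v$ so that $v\not\prec u$. Then $x_v-x_u$ equals $Y_{k,v}$ plus a function of the other coordinates. Given $U_k$ and those coordinates, $Y_{k,v}$ has a lognormal density bounded by a fixed power of $N$. So, except with probability $N^{-3}$, all the $x_v$ are separated by a fixed power of $1/N$. Computing and sorting them takes time $\tilde O(M)$. We always sort the values obtained from some positive vector, so the output is a linear extension even if an earlier computation has failed.

The computed output can therefore be coupled to that of a walk as in Section 4 so that they differ with probability at most $N^{-2}$. By Fano's inequality, their Shannon entropies differ by at most $\log2+N^{-2}\log N!\le2$. Since $D$ is $\log|\mathscr H|$ minus the Shannon entropy, Proposition 4.3 gives $D(\mu)\le16\varepsilon N+2$. □

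**THEOREM 2.** *Given the cover pairs of a partial order and $0<\delta\le1/2$, a linear extension $L$ with $\|\mathscr L(L)-\mathscr U\|\le\delta$ can be generated in expected time*

$$N^{2+o(1)}\left[\Big(\frac{M}{N^2}\Big)^{1/13}+\Big(\frac hN\Big)^{1/5}\right]\log\frac1\delta .$$

**PROOF.** Compute $h$ in time $O(M)$. Let $K$ be the largest power of 2 not exceeding

$$\min\big((N^2/M)^{1/13},\,(N/h)^{1/5}\big).$$

Since $N\le M\le N^2$, this $K$ satisfies the hypotheses of Theorem 1. The proof of that theorem used only that the starting word has relative entropy $O(N/K^6)$. Proposition 6.2 supplies such a word in time $M^{1+o(1)}K^{12}$. As $MK^{12}\le N^2/K$, the total expected time is at most $N^{2+o(1)}K^{-1}\log(1/\delta)$. □

In a simulation study many samples are wanted, and the starting distribution need only be constructed once.

**COROLLARY 1.** *Given the cover pairs, one can generate $k$ linear extensions whose joint law is within $\delta$ of that of $k$ independent uniform ones. The expected time is that of Theorem* 2 *with accuracy $\delta/k$, plus*

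$$k\,N^{9/5}h^{1/5}\log^{O(1)}(Nk/\delta).$$

**PROOF.** Generate the first sample with accuracy $\delta/k$. Continue the shuffle, and record the word after every $N\lceil\log(N^3k^2/\delta^2)\rceil$ steps. Since (5.1) holds from every starting word, each sample is conditionally within $\delta/k$ of uniform. This proves the assertion about the joint law.

For the continuation, apply Proposition 3.1 once, with $K$ the largest power of 2 not exceeding $(N/h)^{1/5}$. By (5.1), its starting law has $D(\mu)\le1/N$. Since $T\ge N$ and $K^3\le N$, the third term of that proposition is at most the second. The term $M$ is absorbed in the cost of the first sample. □

For $h\le N^{1-a}$ the cost of each further sample is thus subquadratic, with no condition on $M$. For dense orders of small height it is smaller than the input. The restriction on the height enters because the simulation moves every carrier separately, and we have not been able to remove it.
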